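# Failure Is Complete for Declarative Search Operators in Functional Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Many operators for encapsulating search have been proposed for functional logic languages, and it has not been clear what such an operator can do while remaining declarative. We answer this question in *CRWLF*, the proof calculus for finite failure of López-Fraguas and Sánchez-Hernández. We use the version that discards failed alternatives, for first-order programs with finitely many constructors and no extra variables. A *search operator* is any algorithm that reads a program and an expression and lazily outputs one data term. It is *declarative* if its output depends only on the set of results of the expression, partial and infinite results included. We prove that the declarative operators are exactly those definable by a fixed set of program rules that uses failure and never sees the program text. Conversely, failure can be recovered from any declarative operator whose answer can be contradicted by adding alternatives. We also show that a declarative operator can always return one lazy result if and only if no constructor allowed in results has more than one argument. Finally, completeness does not extend to operators that inspect a function at several arguments.

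## 1 Introduction

This paper studies how much can be programmed with failure in functional logic programming (*FLP*). An *FLP* expression may have many results, each of them a possibly partial or infinite term that is evaluated on demand. Programs often need to reason about all these results at once, in order to check that there are none, to collect them, or to choose the best. Constructs for this purpose are known as *encapsulated search*.

There is a long series of designs for such constructs. It includes search control primitives (Hanus and Steiner 1998), lazy search trees (Braßel et al. 2004) and set functions (Antoy and Hanus 2009; Christiansen et al. 2013). Two questions lie behind it. Which operators are possible at all, if the answer must not depend on how the search is carried out? And which primitive is enough to obtain all of them?

Our setting is the rewriting logic *CRWL* (González-Moreno et al. 1999) and its extension *CRWLF* (López-Fraguas and Sánchez-Hernández 2004). The latter gives a logical meaning to a function *fails*, the *FLP* counterpart of negation as failure (Clark 1978). Its authors argued by examples that *fails* is a valuable programming resource. We determine its exact power for encapsulation.

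To do so we admit as a *search operator* any algorithm that receives the text of a program and an expression and lazily produces one data term. It may interpret, analyse or transform the program in any way. We call it *declarative* if its output depends only on the set of results of the expression. No monotonicity or continuity is assumed. For first-order programs without extra variables, and for the version of *CRWLF* fixed in Section 3, we prove the following.

- **Failure is complete** (Theorem 2). Every declarative operator is defined by a finite set of rules that contains two occurrences of *fails* and treats the encapsulated expression as a black box.
- **Failure is unavoidable** (Theorem 3). If adding alternatives can contradict the answer of a declarative operator, then that operator defines *fails*. Up to mutual definability, failure is thus the only non-monotonic declarative operator.
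- **Lazy solutions cannot in general be returned** (Theorem 4). A declarative operator that always returns one of the results exists exactly when the constructors allowed in results have arity at most one. The same holds for a declarative representation of all results from which they can be chosen again.
- **Completeness stops at expressions** (Theorem 5). There is a semidecidable, purely extensional property of a non-deterministic *function* that no set of rules can test.

The closest work in *FLP* concerns particular operators. Antoy et al. (2018) obtain set functions by transforming the source of the encapsulated function, and Hanus et al. (2026) obtain them through a monadic compilation. Antoy and Hanus (2017) reduce default rules to set functions. We know of no earlier characterization of the whole class of declarative operators. Our methods come from recursion theory and domain theory, chiefly from Myhill and Shepherdson (1955) and Plotkin (1976; 1977). Section 7 gives a detailed comparison.

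Section 2 presents examples. Section 3 recalls *CRWLF* and defines the results of an expression. Section 4 characterizes the functions that can be programmed with failure. Section 5 proves the two main theorems, and Section 6 establishes their limits. Section 7 discusses related and future work.

## 2 The Interest of Declarative Search Operators

We use $z$ and $s$ for natural numbers, and the functions

$$X\,?\,Y\to X\qquad X\,?\,Y\to Y\qquad \mathit{loop}\to\mathit{loop}\qquad h\to s(z)\qquad h\to s(h).$$

The results of $h$ are $s(z),s(s(z)),\dots$ and the infinite term $s(s(\dots))$. The only result of *loop* is the undefined value $\bot$.

**Example 1 (Collecting results).** The operator *setof* returns the sorted list of the results of $e$ if they are finitely many, finite and totally defined. It returns $[\,]$ if $e$ fails, and it diverges otherwise. It is declarative, and so are counting and summing distinct results. Programming these with negation is folklore: one keeps asking for a result not yet collected, until the request fails.

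**Example 2 (Lazy operators).** That method needs a finite set of fully evaluated results, and useful operators do not. The minimum of the results of $h$ is $s(z)$, and this is known after a finite computation. In general, the minimum is known to begin with $n$ symbols $s$ once all results do, and to equal $s^n(z)$ if that term is also a result.

Another example is the infinite list that tells, for each finite total term $t$, whether $t$ is a result or clashes with all results. Both operators are declarative, and both give information about infinite searches.

**Example 3 (Operators that are not declarative).** A *findall* in the style of Prolog distinguishes $z$ from $z\,?\,z$. A depth-first test for failure answers on $z\,?\,\mathit{loop}$ and diverges on $\mathit{loop}\,?\,z$. In each case the two expressions have the same results.

Examples 1 and 2 are naturally implemented by an interpreter with access to the search tree. We shall see that this access never gives a declarative operator any additional power.

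## 3 The *CRWLF* Framework

### 3.1 Technical Preliminaries

We fix a finite set $DC$ of constructors containing $\mathit{true}$, $\mathit{false}$, $z$, $s$, $[\,]$ and the binary constructor "$:$". Two further constants, $\bot$ and $\mathsf F$, stand for an undefined value and a failure. Let $D$ be the set of finite or infinite trees over $DC\cup\{\bot,\mathsf F\}$, and let $T$ be the set of finite ones. We write $d\sqsubseteq d'$ if $d'$ is obtained from $d$ by replacing some leaves $\bot$ by trees. In particular, $\mathsf F$ is maximal.

Two trees *clash* if at some position they carry different labels, neither of which is $\bot$. This is a *$DC$-clash* if both labels are constructors. Trees that do not clash are *consistent*. Every pairwise consistent family has a least upper bound.

For non-empty $U,V\subseteq D$ we use the Egli–Milner preorder: $U\sqsubseteq V$ if every element of $U$ is below an element of $V$ and every element of $V$ is above an element of $U$. The sets are *consistent* if every element of each is consistent with some element of the other. We put

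$$\mu(U)=U\setminus\{\mathsf F\}\ \text{ if this is non-empty},\qquad \mu(\{\mathsf F\})=\{\mathsf F\}.$$

A *basic set* is a finite non-empty $A\subseteq T$ with $\mu(A)=A$. We write $U\preceq V$ if every basic $A\sqsubseteq U$ satisfies $A\sqsubseteq V$, and $U\approx V$ if $U\preceq V\preceq U$.

**Lemma 1.**

a) $\mu(\bigcup_i\mu(U_i))=\mu(\bigcup_iU_i)$.

b) If $U\sqsubseteq V$ then $\mu(U)\sqsubseteq\mu(V)$.

c) Two consistent basic sets have a common upper bound that is basic.

*Proof.* Part a) is immediate.

For b), if $U=\{\mathsf F\}$ then $V=\{\mathsf F\}$, and if $V=\{\mathsf F\}$ then $\mu(U)$ is $\{\bot\}$ or $\{\mathsf F\}$. Otherwise $\mu$ just removes $\mathsf F$ from both sets. An element of $\mu(V)$ is not above $\mathsf F$, so it is above an element of $\mu(U)$. An element of $\mu(U)$ is either below an element of $\mu(V)$ or below $\mathsf F$. In the latter case it is $\bot$, and is below every element.

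For c), the set $C$ of all joins $a\sqcup b$ of consistent $a\in A$ and $b\in B$ is above $A$ and $B$. By b), so is $\mu(C)$. ∎

### 3.2 The Proof Calculus

A *program* is a finite set of rules $R\equiv f(\bar p)\to r\Leftarrow\bar C$. Here $\bar p$ is a linear tuple of constructor terms, and $\bar C$ is a list of constraints $e\bowtie e'$ (joinability) or $e\mathrel{<>}e'$ (divergence). All variables of $r$ and $\bar C$ occur in $\bar p$. Expressions may use *fails*, but $\bot$ and $\mathsf F$ do not occur in programs. Every other function symbol that is used has at least one rule. A tuple clashes with $\bar p$ if it clashes with the result of replacing the variables of $\bar p$ by $\bot$.

The constraints $\bowtie$ and $\mathrel{<>}$ have *complementary* constraints $\not\bowtie$ and $\mathrel{</>}$. The four rest on the following relations over $T$:

- $t\downarrow t'$ if $t=t'$ and this term contains neither $\bot$ nor $\mathsf F$;
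- $t\uparrow t'$ if they have a $DC$-clash;
- $t\not\downarrow t'$ if they have a $DC$-clash or one of them contains $\mathsf F$;
- $\not\uparrow$ is the least symmetric relation that is closed under constructors and relates $\mathsf F$ to every term.

These relations are decidable and monotonic. Moreover $\not\downarrow$ excludes $\downarrow$, and $\not\uparrow$ excludes $\uparrow$ (López-Fraguas and Sánchez-Hernández 2004, Proposition 1). We extend each relation to $D$ by relating two trees when some finite approximations of them are related. Monotonicity and exclusion are preserved.

Table 1 gives the calculus with its original numbering. Rule 2 concerns variables and is omitted, since we need only ground statements. The statement $e\lhd A$ says that $A$ is a *sufficient approximation set* (*SAS*) for $e$. In the table $R\equiv f(\bar p)\to r\Leftarrow\bar C$, and $\theta$ takes values in $T$.

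**Table 1. Rules for *CRWLF*-provability**

| Rule | Conclusion | Premises and conditions |
|---|---|---|
| 1 | $e\lhd\{\bot\}$ | |
| 3 | $c(\bar e)\lhd\{c(\bar t)\mid\bar t\in\prod_iA_i\}$ | $e_i\lhd A_i$ for all $i$; $c\in DC\cup\{\mathsf F\}$ |
| 4 | $f(\bar e)\lhd\mu(\bigcup_{R,\bar t}A_{R,\bar t})$ | $e_i\lhd A_i$ for all $i$; $f(\bar t)\lhd_RA_{R,\bar t}$ for all rules $R$ of $f$ and $\bar t\in\prod_iA_i$ |
| 5 | $f(\bar t)\lhd_R\{\bot\}$ | |
| 6 | $f(\bar p\theta)\lhd_RA$ | $r\theta\lhd A$ and all of $\bar C\theta$ |
| 7 | $f(\bar p\theta)\lhd_R\{\mathsf F\}$ | the complementary of a constraint in $\bar C\theta$ |
| 8 | $f(\bar t)\lhd_R\{\mathsf F\}$ | $\bar t$ clashes with $\bar p$ |
| 9, 10 | $e\bowtie e'$, resp. $e\mathrel{<>}e'$ | $e\lhd A$, $e'\lhd A'$; some pair of $A\times A'$ is in $\downarrow$, resp. $\uparrow$ |
| 11, 12 | $e\not\bowtie e'$, resp. $e\mathrel{</>}e'$ | $e\lhd A$, $e'\lhd A'$; all pairs of $A\times A'$ are in $\not\downarrow$, resp. $\not\uparrow$ |
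| 13 | $\mathit{fails}(e)\lhd\{\mathit{true}\}$ | $e\lhd\{\mathsf F\}$ |
| 14 | $\mathit{fails}(e)\lhd\{\mathit{false}\}$ | $e\lhd A$, with $A\not\subseteq\{\bot,\mathsf F\}$ |

**Remark.** The 2004 article takes the plain union in rule 4. The simplification $\mu$ is also due to its authors (see López-Fraguas and Sánchez-Hernández 2001; 2003). Without it, every non-matching rule leaves an observable $\mathsf F$. For instance, the usual boolean negation applied to $\mathit{true}$ would have the *SAS* $\{\mathit{false},\mathsf F\}$. All our results concern the calculus with $\mu$.

### 3.3 The Results of an Expression

A result is what lazy evaluation produces once all choices have been fixed in advance. We record the choices in an *oracle* $\omega\in\Omega=\{0,1\}^{\mathbb N}$. We fix a computable splitting of each $\omega$ into independent oracles $\omega_0,\omega_1,\dots$

A *box* in $\Omega\times D^k$ consists of all $(\omega,\bar d)$ such that $\omega$ begins with a given finite word and $\bar d$ is above a given tuple in $T^k$. A condition is *open* if it defines a union of boxes, and *effectively open* if these boxes can be recursively enumerated. A map $G:\Omega\times D^k\to D$ is *continuous* if the conditions $t\sqsubseteq G(\omega,\bar d)$, for $t\in T$, are open. It is *computable* if they are effectively open uniformly in $t$. Continuous maps are monotonic in $\bar d$.

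Effectively open conditions are closed under finite conjunctions, recursively enumerable (r.e.) disjunctions, substitution of computable maps, $\exists\omega$ and $\forall\omega$. These operations also commute with increasing unions. For $\forall\omega$, both facts follow from the compactness of $\Omega$.

We need a counterpart of $\mu$ for maps. Let $\eta_1,\eta_2,\dots$ enumerate the eventually zero oracles. For a continuous $\gamma:\Omega\to D$, let $\gamma^\natural(\omega)$ be the first value other than $\mathsf F$ in the sequence

$$\gamma(\omega),\ \gamma(\eta_1),\ \gamma(\eta_2),\ \dots$$

If there is none, let it be $\mathsf F$ when $\gamma$ is constantly $\mathsf F$, and $\bot$ otherwise. In this last case, the open set where $\gamma$ has a constructor at the root contains no $\eta_i$. That set is therefore empty, and $\gamma$ takes the value $\bot$. It follows that the range of $\gamma^\natural$ is $\mu$ of the range of $\gamma$.

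An *interpretation* $I$ gives a continuous map $I_R:\Omega\times D^k\to D$ for each rule $R$ of a $k$-ary function. Let $e$ be a ground expression, whose leaves may be arbitrary trees of $D$. We define its value $e^I(\omega)$, and write $\mathit{Res}^I(e)$ for the range of $e^I$.

- A tree evaluates to itself, and $c(e_1,\dots,e_k)^I(\omega)=c(e_1^I(\omega_1),\dots,e_k^I(\omega_k))$.
- $\mathit{fails}(e)^I(\omega)$ is $\mathit{true}$ if $\mathit{Res}^I(e)=\{\mathsf F\}$, is $\mathit{false}$ if $\mathit{Res}^I(e)\not\subseteq\{\bot,\mathsf F\}$, and is $\bot$ otherwise.
- $f(e_1,\dots,e_k)^I=\gamma^\natural$, where $\gamma(\omega)=I_R(\omega_{k+1},e_1^I(\omega_1),\dots,e_k^I(\omega_k))$. The rule $R$ of $f$ is selected by the first bits of $\omega_0$, in such a way that every rule can be selected.

A constraint *holds* in $I$ if the condition of the corresponding rule 9–12 is met by the sets $\mathit{Res}^I$ of its two sides. The next interpretation $I'$ is given by

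$$I'_R(\omega,\bar d)=\begin{cases}(r\theta)^I(\omega)&\text{if }\bar d=\bar p\theta\text{ and all of }\bar C\theta\text{ hold},\\ \mathsf F&\text{if }\bar d\text{ clashes with }\bar p,\\ \mathsf F&\text{if }\bar d=\bar p\theta\text{ and the complementary of one of }\bar C\theta\text{ holds},\\ \bot&\text{otherwise,}\end{cases}$$

where $\theta$ now takes values in $D$. The first case excludes the next two.

For $t\ne\bot$, each condition "$t$ is below the value" in these definitions is built from such conditions on $I$ by the operations listed above. The only case that needs comment is $\gamma^\natural$. We have $\mathsf F\sqsubseteq\gamma^\natural(\omega)$ iff $\forall\omega'.\,\mathsf F\sqsubseteq\gamma(\omega')$. Any other $t\neq\bot$ is below $\gamma^\natural(\omega)$ iff, for some $i$, the first $i$ terms of the sequence are $\mathsf F$ and the next is above $t$.

Hence $I\mapsto I'$ is monotonic and preserves both limits of chains and computability. Starting from the constantly $\bot$ interpretation we obtain a chain $I^0,I^1,\dots$ whose limit $I^\infty$ is a fixed point. We write $e^n$ and $\mathit{Res}^n$ for stage $n$. Then $e^\infty=\bigsqcup_ne^n$. All these maps are computable in $\omega$ and in the trees substituted for the variables of $e$, uniformly in the program, $e$ and $n$.

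**Definition 1.** The *set of results* of $e$ is $\mathit{Res}(e)=\mathit{Res}^\infty(e)$. We write $\mathit{Res}_{\mathcal P}(e)$ to show the program. We write $e\Downarrow d$ if $\mathit{Res}(e)=\{d\}$.

Every set of results is fixed by $\mu$. Let $\mathit{Res}_R(\bar d)$ be the range of $I^\infty_R(\cdot,\bar d)$, and let $\bar d$ range over $\prod_i\mathit{Res}(e_i)$. Then

$$\mathit{Res}(c(\bar e))=\{c(\bar d)\}_{\bar d},\qquad \mathit{Res}(f(\bar e))=\mu\Big(\bigcup_{\bar d,R}\mathit{Res}_R(\bar d)\Big)=\mu\Big(\bigcup_{\bar d}\mathit{Res}(f(\bar d))\Big).\tag{E}$$

The same equations hold at every stage. The next proposition says that the calculus proves exactly the finite information about $\mathit{Res}(e)$.

**Proposition 1.** Let $e$ be a finite ground expression.

a) $\mathit{Res}^n(e)$ is a basic set, and $e\lhd\mathit{Res}^n(e)$ is provable.

b) If $e\lhd A$ is provable, then $A$ is basic and $A\sqsubseteq\mathit{Res}(e)$.

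c) If $A\sqsubseteq\mathit{Res}(e)$ is basic, then $A\sqsubseteq\mathit{Res}^n(e)$ for some $n$.

In particular, $A\sqsubseteq\mathit{Res}(e)$ is an r.e. relation.

*Proof.* a) We show by induction on $n$ that, for $\bar t\in T^k$, the range of $I^n_R(\cdot,\bar t)$ is a finite subset of $T$ which can be derived for $f(\bar t)$ with $\lhd_R$. For $n=0$ this is rule 5. If it holds for $n$, induction on $e$ with (E) and rules 1, 3, 4, 13 and 14 gives a) for $n$. By rules 9–12, constraints that hold at stage $n$ are then provable. Rules 5–8 give the claim for $n+1$.

b) The conclusions of rules 1, 3, 4, 13 and 14 are basic sets. For the inequality we use induction on derivations, adding two claims: $f(\bar t)\lhd_RA$ implies $A\sqsubseteq\mathit{Res}_R(\bar t)$, and provable constraints hold.

In rule 4 we have $A_i\sqsubseteq\mathit{Res}(e_i)$. We also have $A_{R,\bar t}\sqsubseteq\mathit{Res}_R(\bar t)\sqsubseteq\mathit{Res}_R(\bar d)$ whenever $\bar t\sqsubseteq\bar d$. So the union in the rule is below the union in (E), and Lemma 1b) applies. Rules 9–12 use the monotonicity of the four relations. The other rules follow directly from the definitions.

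c) The open sets $\{\omega\mid e^n(\omega)\text{ is above an element of }A\}$ increase with $n$ and cover $\Omega$. By compactness one of them is $\Omega$. Also, each of the finitely many elements of $A$ is below some $e^n(\omega)$ for all large $n$. ∎

We can now say what black-box access means. A *module* for a function symbol $g$ is a finite set $\mathcal M$ of rules that defines symbols other than $g$, and calls only those symbols, $g$ and *fails*. When we add it to a program $\mathcal P$ defining $g$, we assume that the symbols it defines do not occur in $\mathcal P$.

**Proposition 2 (Monotonicity of modules).** Suppose that $\mathit{Res}_{\mathcal P}(g(\bar t))\preceq\mathit{Res}_{\mathcal P'}(g(\bar t))$ for all $\bar t\in T^k$. Then $\mathit{Res}_{\mathcal P\cup\mathcal M}(e)\preceq\mathit{Res}_{\mathcal P'\cup\mathcal M}(e)$ for every finite ground $e$ whose user-defined function symbols are $g$ or defined in $\mathcal M$.

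*Proof.* By Proposition 1 it suffices to show that, if $e\lhd A$ is provable from $\mathcal P\cup\mathcal M$, then $A\sqsubseteq\mathit{Res}_{\mathcal P'\cup\mathcal M}(e)$. We repeat the induction of Proposition 1b). The only new case is rule 4 for $g$.

There, for each $\bar t$, the premises give a proof from $\mathcal P$ of $g(\bar t)\lhd B_{\bar t}$, where $B_{\bar t}=\mu(\bigcup_RA_{R,\bar t})$. So $B_{\bar t}\sqsubseteq\mathit{Res}_{\mathcal P}(g(\bar t))$. By hypothesis and monotonicity, $B_{\bar t}\sqsubseteq\mathit{Res}_{\mathcal P'}(g(\bar d))$ for all $\bar d\sqsupseteq\bar t$. Since $A=\mu(\bigcup_{\bar t}B_{\bar t})$, the induction hypothesis for the arguments, (E) and Lemma 1b) finish the case. ∎

## 4 Properties of Programs with Failure

Suppose that the rules of $f$ are unconditional and have pairwise non-unifiable heads. By (E), a call $f(\bar d)$ that matches one head has the results of the corresponding body. Its only result is $\mathsf F$ if it clashes with all heads, and $\bot$ in the remaining case.

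So total recursive functions on numerals can be programmed in the usual way, effectively and without *fails*. We use this freely to handle codes of finite objects. We also use the following library, where $c$ ranges over $DC=\{c_1,\dots,c_m\}$.

$$\begin{array}{ll}
\mathit{if}(\mathit{true},X,Y)\to X & \mathit{if}(\mathit{false},X,Y)\to Y\\
\mathit{yes}(\mathit{true})\to\mathit{true} & \mathit{failed}\to\mathit{yes}(\mathit{false})\\
\mathit{some}(\mathit{true},Y)\to\mathit{true} & \mathit{some}(X,\mathit{true})\to\mathit{true}\\
\neg X\to\mathit{if}(X,\mathit{false},\mathit{true}) & X\vee Y\to\neg\,\mathit{fails}(\mathit{some}(X,Y))\\
X\wedge Y\to\neg(\neg X\vee\neg Y) & \mathit{root}_c(c(\bar X))\to\mathit{true}\\
\mathit{is}_c(X)\to\mathit{root}_c(X)\vee\mathit{false} & \mathit{arg}_{c,i}(c(\bar X))\to X_i\\
\mathit{is}_{\mathsf F}(X)\to\neg(\mathit{is}_{c_1}(X)\vee\dots\vee\mathit{is}_{c_m}(X)) & \mathit{loop}\to\mathit{loop}
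\end{array}$$

On $\{\mathit{true},\mathit{false},\bot\}$, the functions $\neg,\vee,\wedge$ are the strong Kleene connectives, each with a single result. Moreover $\mathit{true}\vee e\Downarrow\mathit{true}$ and $\mathit{false}\wedge e\Downarrow\mathit{false}$ for every $e$. Since $\mathsf F\vee\mathit{false}\Downarrow\mathit{false}$, the call $\mathit{is}_\ell(d)$ decides whether the root of $d\neq\bot$ is the label $\ell$. It gives $\bot$ on $\bot$.

For $t\in T$ and $d\in D$, let $[t\sqsubseteq d]$ be $\mathit{true}$ if $t\sqsubseteq d$, $\mathit{false}$ if they clash, and $\bot$ otherwise. This test is programmed by recursion on the code of $t$:

$$[\bot\sqsubseteq X]=\mathit{true},\qquad[\mathsf F\sqsubseteq X]=\mathit{is}_{\mathsf F}(X),$$

$$[c(\bar t)\sqsubseteq X]=\mathit{if}\Big(\mathit{is}_c(X),\ \bigwedge_i[t_i\sqsubseteq\mathit{arg}_{c,i}(X)],\ \mathit{false}\Big).$$

So is any boolean combination of such tests, given its code.

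The next lemma assembles a lazy term from infinitely many tests. Its recursion is adapted from Plotkin (1977).

**Lemma 2 (Gluing).** Given a computable sequence $(t_n)$ in $T$ and a function symbol $b$, we can construct rules for a function *glue* with the following property, in any program containing them and the library. Let $\bar d$ be such that $b(n,\bar d)\Downarrow b_n\in\{\mathit{true},\mathit{false},\bot\}$ for all $n$, and suppose that

$$b_n=\mathit{true}\text{ and }t_m\text{ clashes with }t_n\quad\Longrightarrow\quad b_m=\mathit{false}.\tag{$*$}$$

Then $\mathit{glue}(\bar d)\Downarrow\bigsqcup\{t_n\mid b_n=\mathit{true}\}$. The new rules do not contain *fails*.

*Proof.* By $(*)$ the join exists. Call it $u$. For each label $\ell\in DC\cup\{\mathsf F\}$, define $\mathit{lab}_\ell$ by one rule, with $\pi$ ranging over codes of positions:

$$\mathit{lab}_\ell(\pi,n,\bar X)\to\begin{cases}b(n,\bar X)\vee\mathit{lab}_\ell(\pi,s(n),\bar X)&\text{if }t_n\text{ has label }\ell\text{ at }\pi,\\ \neg b(n,\bar X)\wedge\mathit{lab}_\ell(\pi,s(n),\bar X)&\text{if }t_n\text{ has a label other than }\ell,\bot\text{ at }\pi,\\ \mathit{lab}_\ell(\pi,s(n),\bar X)&\text{otherwise.}\end{cases}$$

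The case distinction is decidable and is programmed with *if*.

Suppose first that $u$ has a label $\ell_0\ne\bot$ at $\pi$. Choose $n$ such that $b_n=\mathit{true}$ and $t_n$ has this label at $\pi$. Then $\mathit{lab}_\ell(\pi,n,\bar d)$ has the single result $\mathit{true}$ if $\ell=\ell_0$, and $\mathit{false}$ otherwise. This answer propagates down to index $0$. Indeed, an index $m<n$ could alter it only if $t_m$ had at $\pi$ a label other than $\ell_0$ and $\bot$. In that case $b_m=\mathit{false}$ by $(*)$, and the answer is again preserved.

Suppose now that $u$ has $\bot$ at $\pi$. Then $b_n\ne\mathit{true}$ whenever one of the first two cases applies. So the body has the single result $\bot$ when its recursive calls are replaced by $\bot$. By induction on $j$ and monotonicity, $\mathit{Res}^j(\mathit{lab}_\ell(\pi,n,\bar d))=\{\bot\}$ for all $j$ and $n$. Hence $\mathit{lab}_\ell(\pi,0,\bar d)\Downarrow\bot$.

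Finally, let $\mathit{build}(\pi,\bar X)$ test $\mathit{lab}_\ell(\pi,0,\bar X)$ for each label in turn, using nested *if*s. For a constructor $c$ of arity $k$ it returns $c(\mathit{build}(\pi1,\bar X),\dots,\mathit{build}(\pi k,\bar X))$. For $\mathsf F$ it returns *failed*, and the last alternative is *loop*. By (E) and induction on $j$, for each position $\pi$ of $u$, every result of $\mathit{build}(\pi,\bar d)$ agrees up to depth $j$ with the subtree of $u$ at $\pi$. We take $\mathit{glue}(\bar X)\to\mathit{build}(\varepsilon,\bar X)$. ∎

**Theorem 1 (Definable functions).** Let $N$ assign a subset of $D$ to each $\bar d\in D^k$. The following are equivalent:

a) there are a program and a function $f$ with $\mathit{Res}(f(\bar d))=N(\bar d)$ for all $\bar d$;

b) there is a computable $G:\Omega\times D^k\to D$ with $N(\bar d)=\mu\{G(\omega,\bar d)\mid\omega\in\Omega\}$ for all $\bar d$.

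The program is obtained effectively from $G$, and its only occurrence of *fails* is the one in the library.

*Proof.* From a) to b), take $G(\omega,\bar d)=f(\bar d)^\infty(\omega)$.

Conversely, enumerate triples $(w_n,\bar s_n,t_n)$ so that, for each $t$, the boxes $(w_n,\bar s_n)$ with $t_n=t$ have as union the set where $t\sqsubseteq G$. Identify an oracle with an infinite list of booleans, and a finite word with a list ending in $\bot$. Let

$$b(n,O,\bar X)\to[w_n\sqsubseteq O]\wedge\bigwedge_i[s_{n,i}\sqsubseteq X_i].$$

If $t_m$ and $t_n$ clash, their boxes are disjoint. So $w_m$ clashes with $w_n$, or $\bar s_m$ clashes with $\bar s_n$. This gives $(*)$, and Lemma 2 yields $\mathit{glue}(\omega,\bar d)\Downarrow G(\omega,\bar d)$.

Now add the rules

$$\mathit{bits}\to(\mathit{true}\,?\,\mathit{false}):\mathit{bits},\qquad f(\bar X)\to\mathit{glue}(\mathit{bits},\bar X).$$

By (E), the results of *bits* are infinite boolean lists, and every finite prefix occurs. Given such a list, the oracles whose result is consistent with its $j$-th prefix form a decreasing sequence of non-empty closed sets. By compactness, every infinite boolean list is therefore a result. Equation (E) gives $\mathit{Res}(f(\bar d))=N(\bar d)$. ∎

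In particular, recursion through *fails* and nested uses of *fails* can always be eliminated from a complete program, without changing the results of any of its functions.

## 5 Failure related to Encapsulated Search

**Definition 2.** A *search operator* $\Phi$ assigns a tree $\Phi(\mathcal P,e)\in D$ to each program $\mathcal P$ and ground expression $e$ without $\bot$ or $\mathsf F$, in such a way that $t\sqsubseteq\Phi(\mathcal P,e)$ is r.e. in $(t,\mathcal P,e)$. It is *declarative* if

$$\mathit{Res}_{\mathcal P}(e)=\mathit{Res}_{\mathcal P'}(e')\quad\Longrightarrow\quad\Phi(\mathcal P,e)=\Phi(\mathcal P',e').$$

We omit $\mathcal P$ when it is clear. By Proposition 1, *fails* and the operators of Examples 1 and 2 are declarative search operators.

Every basic set $A$ is the set of results of a constant $e_A$. Take one rule $e_A\to t$ for each $t\in A$, writing *loop* for $\bot$ and *failed* for $\mathsf F$. For a declarative $\Phi$ we put $\varphi(A)=\Phi(e_A)$. The relation $t\sqsubseteq\varphi(A)$ is r.e.

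We can now state the main result.

**Theorem 2 (Completeness of failure).** For a search operator $\Phi$ the following are equivalent:

a) $\Phi$ is declarative;

b) there is a module $\mathcal M$ for a constant $g$, defining a constant *enc*, such that $\mathit{enc}\Downarrow\Phi(\mathcal P,e)$ in $\mathcal P\cup\{g\to e\}\cup\mathcal M$, for all $\mathcal P$ and $e$ in which $g$ does not occur.

If they hold, then $\Phi(\mathcal P,e)=\overline\Phi(\mathit{Res}_{\mathcal P}(e))$, where

$$\overline\Phi(U)=\bigsqcup\{\varphi(A)\mid A\text{ basic},\ A\sqsubseteq U\}.$$

Moreover, for $g$ of any arity $k$, an algorithm for $\Phi$ effectively yields a module such that, in every program containing its rules and for all $\bar d\in D^k$,

$$\mathit{enc}(\bar d)\Downarrow\overline\Phi(\mathit{Res}(g(\bar d))).$$

This module has one occurrence of $g$, two occurrences of *fails*, and no recursion through *fails*.

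The last part allows lazy and infinite arguments, and it allows $g$ itself to call *enc*. By (E), choices made in the arguments of *enc* stay outside the encapsulation, as they do for set functions.

The proof uses two lemmas. The first shows that a declarative operator can use only finite information about the results. It follows the pattern of the Rice–Shapiro and Myhill–Shepherdson theorems, with Theorem 1 supplying programs that have exactly the required results.

**Lemma 3 (Finite information).** Let $\Phi$ be declarative and $t\in T$.

a) If $t\sqsubseteq\Phi(\mathcal P,e)$, then $t\sqsubseteq\varphi(\mathit{Res}^n(e))$ for some $n$.

b) If $A\sqsubseteq\mathit{Res}(e)$ is basic, then $\varphi(A)\sqsubseteq\Phi(\mathcal P,e)$.

*Proof.* In each part we assume the contrary and define maps $G_M:\Omega\to D$, computable uniformly in a Turing machine $M$. Their ranges are fixed by $\mu$. Theorem 1 then effectively gives a constant $f_M$ whose set of results is the range of $G_M$. We shall have $t\sqsubseteq\Phi(f_M)$ iff $M$ does not halt. This is impossible, since the first condition is r.e.

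a) Assume $t\sqsubseteq\Phi(\mathcal P,e)$, and $t\not\sqsubseteq\varphi(\mathit{Res}^n(e))$ for all $n$. Let $G_M$ be the join of the maps $e^n$ such that $M$ does not halt in fewer than $n$ steps. If $M$ never halts, its range is $\mathit{Res}(e)$. If $M$ halts in exactly $n$ steps, its range is $\mathit{Res}^n(e)$. Since $\Phi$ is declarative, we obtain the required equivalence.

b) Assume $t\sqsubseteq\varphi(A)$ and $t\not\sqsubseteq\Phi(\mathcal P,e)$. By continuity, each oracle has a finite prefix $w$ such that one element of $A$ is below $e^\infty$ on all extensions of $w$. Each element of $A$ also has such a prefix.

By compactness there is then a finite list of pairs $(w_j,a_j)$ with three properties:

- every oracle extends some $w_j$;
- the $a_j$ range over all of $A$;
- $a_j\sqsubseteq e^\infty(w_j\omega)$ for every $\omega$.

Let the first bits of $\omega_0$ select $j$, so that every $j$ can be selected, and put

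$$G_M(\omega)=\begin{cases}e^\infty(w_j\omega_1)&\text{if }M\text{ halts},\\ a_j&\text{otherwise.}\end{cases}$$

This is computable uniformly in $M$. Indeed, $t'\sqsubseteq G_M(\omega)$ iff either $t'\sqsubseteq a_j$, or $M$ halts and $t'\sqsubseteq e^\infty(w_j\omega_1)$. The range is $\mathit{Res}(e)$ if $M$ halts and $A$ otherwise. Again we obtain the required equivalence. ∎

The second lemma shows that failure can observe all this finite information.

**Lemma 4 (Observation).** There is a module for $g$ defining a function *test* with the following property, in any program containing its rules. For a code of a basic set $A$, and $U=\mathit{Res}(g(\bar d))$, the call $\mathit{test}(A,\bar d)$ has a single result. It is $\mathit{true}$ if $A\sqsubseteq U$, $\mathit{false}$ if $A$ and $U$ are not consistent, and $\bot$ otherwise.

*Proof.* Let $\mathit{prop}(q,Y)$ evaluate the boolean combination with code $q$ of tests $[t\sqsubseteq Y]$. Define

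$$\mathit{sat}(Q,Y)\to\mathit{yes}(\mathit{prop}(Q,Y)),\qquad\mathit{ex}(Q,\bar X)\to\neg\,\mathit{fails}(\mathit{sat}(Q,g(\bar X))).$$

The single result of $\mathit{sat}(q,d)$ is $\mathit{true}$, $\mathsf F$ or $\bot$, according as $q$ is true, false or undefined at $d$. By (E), $\mathit{ex}(q,\bar d)$ is $\mathit{true}$ if $q$ is true at some element of $U$. It is $\mathit{false}$ if $q$ is false at all of them, and $\bot$ otherwise. Now let $\mathit{test}(A,\bar X)$ compute

$$\bigwedge_{a\in A}\mathit{ex}\big([a\sqsubseteq\cdot\,],\bar X\big)\ \wedge\ \neg\,\mathit{ex}\Big(\neg\bigvee_{a\in A}[a\sqsubseteq\cdot\,],\bar X\Big).$$

This is $\mathit{true}$ iff each $a\in A$ is below an element of $U$ and each element of $U$ is above an element of $A$. It is $\mathit{false}$ iff some element of one of the two sets clashes with all elements of the other. ∎

*Proof of Theorem 2.* Assume a). Lemma 3b), applied to $e_B$, shows that $\varphi(A)\sqsubseteq\varphi(B)$ for basic sets $A\sqsubseteq B$. By Lemma 1c), $\varphi$ therefore sends consistent basic sets to consistent trees. Two basic sets below the same $U$ are consistent, so $\overline\Phi(U)$ exists. Lemma 3 gives $\Phi(\mathcal P,e)=\overline\Phi(\mathit{Res}(e))$.

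Enumerate all pairs $(A_n,t_n)$ with $A_n$ basic and $t_n\sqsubseteq\varphi(A_n)$. Let $b(n,\bar X)$ compute $\mathit{test}(A_n,\bar X)$, and let *enc* be the function *glue* of Lemma 2.

We check $(*)$ for $U=\mathit{Res}(g(\bar d))$. Suppose that $b_n=\mathit{true}$ and $b_m\ne\mathit{false}$. Then $A_n\sqsubseteq U$, and $A_m$ is consistent with $U$. Each element of $A_m$ is consistent with an element of $U$, hence with an element of $A_n$ below that one. Each element of $A_n$ is below an element of $U$, hence consistent with an element of $A_m$. So $A_m$ and $A_n$ are consistent, and therefore so are $t_m$ and $t_n$. This proves $(*)$.

Lemma 2 now gives

$$\mathit{enc}(\bar d)\Downarrow\bigsqcup\{t_n\mid A_n\sqsubseteq U\}=\overline\Phi(U).$$

The two occurrences of *fails* are in $\vee$ and in *ex*, and the occurrence of $g$ is in *ex*. Within the module, *some* does not call $\vee$, and *sat* does not lead back to *ex*. The case $k=0$ is b).

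Conversely, assume b), and let $\mathit{Res}_{\mathcal P}(e)=\mathit{Res}_{\mathcal P'}(e')$. After renaming the symbols of the module and $g$ apart from both programs, Proposition 2 gives $\{\Phi(\mathcal P,e)\}\approx\{\Phi(\mathcal P',e')\}$. The two trees then have the same finite approximations, so they are equal. ∎

**Corollary 1.**

a) $\mathit{Res}(e)\preceq\mathit{Res}(e')$ iff $\Phi(e)\sqsubseteq\Phi(e')$ for every declarative $\Phi$.

b) If a declarative $\Phi$ satisfies $\Phi(e\,?\,\mathit{loop})=\Phi(e)$ for all $e$, then $\Phi(e_1)\sqsubseteq\Phi(e_1\,?\,e_2)$ for all $e_1,e_2$.

*Proof.* For a), one direction follows from the formula for $\overline\Phi$. For the other, use the operator that returns $\mathit{true}$ if $A\sqsubseteq\mathit{Res}(e)$, and $\bot$ otherwise. For b), note that $\mu(U\cup\{\bot\})\sqsubseteq\mu(U\cup V)$, and apply a). ∎

By a) and Proposition 1, an operator is declarative exactly when it agrees on any two expressions such that every *SAS* of each is refined by an *SAS* of the other. The class of declarative operators is thus determined by the calculus alone. Part b) explains why $\bot$ must count as a result. An operator that ignores divergence can never contradict its answer when alternatives are added, so it cannot express negation.

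Call $\Phi$ *non-monotonic* if $\Phi(e_1)$ and $\Phi(e_1\,?\,e_2)$ have a $DC$-clash for some program and some $e_1,e_2$. The operators *fails* and *setof*, counting and the minimum are all non-monotonic.

**Theorem 3 (Uniqueness of failure).** Let $\Phi$ be declarative and non-monotonic. For $g$ of any arity there is a module without *fails*, defining functions *probe* and *decide*, such that in every program containing its rules and for all $\bar d$,

$$\mathit{Res}\big(\mathit{decide}(\overline\Phi(\mathit{Res}(\mathit{probe}(\bar d))))\big)=\mathit{Res}(\mathit{fails}(g(\bar d))).$$

*Proof.* Take $e_1,e_2$ as in the definition. For $n\geq1$, let $A=\mathit{Res}^n(e_1)$ and $B=\mathit{Res}^n(e_2)$. Then $C=\mu(A\cup B)$ is $\mathit{Res}^n(e_1\,?\,e_2)$. By Lemma 3a) and the monotonicity of $\varphi$, we can choose $n$ so that $\varphi(A)$ and $\varphi(C)$ have a $DC$-clash.

Choose such a clash at a position of minimal depth. Let $p_A$ and $p_C$ be the linear patterns that keep the constructors of $\varphi(A)$ and $\varphi(C)$ along the path to that position, inclusive, and have variables elsewhere. They are not unifiable. Define

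$$\begin{array}{ll}\mathit{hnf}(c(\bar Y))\to\mathit{true}\quad(c\in DC)&\\ \mathit{probe}(\bar X)\to e_A&\mathit{probe}(\bar X)\to e_B\Leftarrow\mathit{hnf}(g(\bar X))\bowtie\mathit{true}\\ \mathit{decide}(p_A)\to\mathit{true}&\mathit{decide}(p_C)\to\mathit{false}.\end{array}$$

Let $U=\mathit{Res}(g(\bar d))$. There are three cases.

- If $U=\{\mathsf F\}$, the complementary of the condition holds. The results of $\mathit{probe}(\bar d)$ form the set $A$, and *decide* returns $\mathit{true}$.
- If $U$ has an element with a constructor at its root, the condition holds. The results form $C$, and *decide* returns $\mathit{false}$.
- Otherwise $U=\{\bot\}$, and neither the condition nor its complementary holds. The results form $\mu(A\cup\{\bot\})$, which is below both $A$ and $C$. Its image under $\varphi$ is below both $\varphi(A)$ and $\varphi(C)$. So it matches neither pattern and clashes with neither, and *decide* returns $\bot$.

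In each case this is the result of $\mathit{fails}(g(\bar d))$. ∎

Together, Theorems 2 and 3 say that *fails* and any non-monotonic declarative operator can each be expressed in terms of the other.

## 6 The Limits of Declarative Encapsulation

### 6.1 Returning Lazy Results

The operator *setof* of Example 1 answers only when all results are finite and fully evaluated. One would prefer an operator that returns a result lazily. Better still would be a lazy data structure from which all the results can be chosen again, as they can from a search tree. We determine when this is declaratively possible.

For $K\subseteq DC$, let $D_K$ be the set of trees over $K\cup\{\bot,\mathsf F\}$. Call $e$ a *$K$-expression* if $\mathit{Res}(e)\subseteq D_K$.

**Theorem 4.** The following are equivalent:

a) every constructor in $K$ has arity at most one;

b) some declarative $\Phi$ satisfies $\Phi(e)\in\mathit{Res}(e)$ for all $K$-expressions $e$;

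c) there are a declarative $\Phi$ and a program function *choose* such that $\mathit{Res}(\mathit{choose}(\Phi(e)))\approx\mathit{Res}(e)$ for all $K$-expressions $e$.

*Proof.* Suppose first that some $c\in K$ has arity at least two. Write $\langle x,y\rangle$ for $c(x,y,\bot,\dots,\bot)$. Let $0$ and $1$ be clashing elements of $D_K$, for instance $\mathsf F$ and $c(\bot,\dots,\bot)$. Consider the basic sets

$$A_1=\{\langle0,\bot\rangle,\langle1,\bot\rangle\},\qquad A_2=\{\langle\bot,0\rangle,\langle\bot,1\rangle\},$$

$$B_1=\{\langle0,0\rangle,\langle1,1\rangle\},\qquad B_2=\{\langle0,1\rangle,\langle1,0\rangle\}.$$

They form the familiar example showing that the Plotkin powerdomain lacks bounded joins. We have $A_i\sqsubseteq B_j$ for all $i,j$.

Under b), put $\sigma(A)=\varphi(A)$. Under c), fix an oracle $\omega$ and put $\sigma(A)=\mathit{choose}(\varphi(A))^\infty(\omega)$. In both cases $\sigma$ is monotonic on the four sets, and $\sigma(A)$ is above an element of $A$. So $\sigma(A_1)\sqsupseteq\langle x,\bot\rangle$ and $\sigma(A_2)\sqsupseteq\langle\bot,y\rangle$ for some $x,y\in\{0,1\}$. Each $\sigma(B_j)$ is then above both $\langle x,y\rangle$ and an element of $B_j$. This forces $\langle x,y\rangle\in B_1\cap B_2$, which is empty. Hence b) and c) each imply a).

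Now assume a). For an arbitrary $e$, let $U$ be obtained from $\mathit{Res}(e)$ by replacing with $\bot$ every subtree whose root is a constructor outside $K$. Then $U\subseteq D_K$ is the range of a map computable uniformly in the program and $e$. It equals $\mathit{Res}(e)$ for $K$-expressions.

Order the labels $L=K\cup\{\mathsf F\}$ linearly. For a word $u$ of unary constructors, write $u\ell$ for $u(\ell(\bot))$ or $u(\ell)$, according to the arity of $\ell$. Say that $\ell$ is *offered* at $u$ if $u\ell$ is below an element of $U$. Say that $u$ is *closed* if no element of $U$ is below $u(\bot)$.

Given a sequence $v$ over $L\cup\{*\}$, we walk down from the empty word. At step $i$, with current word $u$:

1. if $v_i$ is offered, take it;
2. otherwise, if $u$ is closed, take the least offered label;
3. otherwise stop, with outcome $u(\bot)$.

A unary label extends $u$, and a constant $\ell$ ends the walk with outcome $u(\ell)$. An infinite walk has an infinite word as its outcome. The term $u(\bot)$ is always below an element of $U$, so some label is offered in case 2. Call the outcome $y_v$.

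Taking $\ell$ at $u$ is a semidecidable event. It happens iff $\ell$ is offered and either $\ell=v_i$ or the following holds: every element of $U$ clashes with $u(\bot)$ or is above $u\ell'$ for some $\ell'\geq\ell$ with $\ell'\ne v_i$. These are effectively open conditions under $\exists\omega$ and $\forall\omega$.

The outcomes have three properties.

- Every finite approximation of $y_v$ is below an element of $U$, by construction.
- Every $y_v$ is above an element of $U$. This is clear for finite walks. For an infinite walk, compactness gives an element of $U$ consistent with all finite prefixes of $y_v$, and hence below $y_v$.
- Every $d\in U$ is some $y_v$. Let $v$ list the labels of $d$ other than $\bot$, followed by $*$'s if the list is finite.

It follows that $V=\{y_v\}_v$ satisfies $V\approx U$.

For b), let $\Phi(e)=y_{**\cdots}$. This walk passes only through closed words. So an element of $U$ below its outcome cannot be strictly below it, and the outcome belongs to $U$.

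For c), let $\Phi(e)$ be an infinite list with one entry for each finite non-empty sequence $w$ over $L\cup\{*\}$. The entry is $\ell(\bot)$ or $\ell$ if step $|w|$ of the walk guided by $w$ takes $\ell$, and is $\bot$ otherwise. This is a declarative search operator.

Let $G(\omega,d)$ decode a sequence $v$ from $\omega$ and output the word whose $i$-th label is the root of the entry of $d$ for $v_1\cdots v_i$. It stops at the first constant or $\bot$, and treats a missing entry or a root outside $L$ as $\bot$. The map $G$ is computable, so Theorem 1 gives a function *choose* with $\mathit{Res}(\mathit{choose}(\Phi(e)))=\mu(V)$. If $\mathsf F\in V$, then $U=V=\{\mathsf F\}$. So $\mu(V)=V\approx U$ in all cases. ∎

By Theorem 2, the operators in the positive case are definable with *fails*. That case covers booleans, lazy numbers and streams represented by unary constructors. Lazy pairs already fall in the negative case, whatever representation of the search is used.

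### 6.2 Operators on Functions

Theorem 2 concerns operators applied to one expression, whose variables are bound from outside. One may expect it to hold also for algorithms that examine a function at several arguments. It does not, because the analogue of Lemma 3b) is false.

**Theorem 5.** There is an r.e. set $\Pi$ of programs defining a binary function $g$ such that:

a) membership in $\Pi$ depends only on the sets $\mathit{Res}(g(\bar t))$ for $\bar t\in T^2$, and only up to $\approx$;

b) no module $\mathcal M$ for $g$ defines a constant *enc* such that, for all $\mathcal P$, $\mathit{enc}\Downarrow\mathit{true}$ in $\mathcal P\cup\mathcal M$ iff $\mathcal P\in\Pi$.

*Proof.* Represent a subset of $\{1,2,3,4\}$ by the term $x_1:x_2:x_3:x_4$, where $x_i$ is $\mathit{true}$ for members and $\bot$ otherwise. Then $\sqsubseteq$ is inclusion. We write $13$ for $\{1,3\}$, and so on. Consider three monotonic maps:

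| | $a_0=(\bot,\bot)$ | $a_1=(\mathit{true},\bot)$ | $a_2=(\bot,\mathit{true})$ | $a_3=(\mathit{true},\mathit{true})$ |
|---|---|---|---|---|
| $S_1$ | $1$ | $13$ | $1$ | $13$ |
| $S_2$ | $2$ | $2$ | $24$ | $124$ |
| $S_3$ | $2$ | $2$ | $12$ | $124$ |

Extend them to computable maps on $D^2$ by treating any argument other than $\mathit{true}$ as $\bot$. Let $N_1=\{S_1,S_2\}$ and $N_2=\{S_1,S_2,S_3\}$, evaluated pointwise. By Theorem 1, they are the result sets of $g$ in programs $\mathcal P_1$ and $\mathcal P_2$.

The two differ only on arguments treated as $a_2$, where we have

$$N_1(a_2)=\{1,24\}\sqsubseteq\{1,12,24\}=N_2(a_2).$$

The reverse inequality fails. Let $\Pi$ consist of the programs such that $N_1(a_i)\sqsubseteq\mathit{Res}(g(a_i))$ for all $i$, and $\mathit{Res}(g(a_i))\not\approx N_2(a_i)$ for some $i$. Part a) is clear.

We have $\mathcal P_1\in\Pi$ and $\mathcal P_2\notin\Pi$. By Proposition 2, a module with $\mathit{enc}\Downarrow\mathit{true}$ over $\mathcal P_1$ also has $\mathit{enc}\Downarrow\mathit{true}$ over $\mathcal P_2$. This proves b).

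It remains to show that $\Pi$ is r.e. Put $G(\omega,\bar d)=g(\bar d)^\infty(\omega)$. The requirement that $N_1(a_i)\sqsubseteq\mathit{Res}(g(a_i))$ for all $i$ is r.e. We claim that, when it is met, the program is in $\Pi$ iff one of the following holds:

i) for some $i$, some basic $A\sqsubseteq\mathit{Res}(g(a_i))$ satisfies $A\not\sqsubseteq N_2(a_i)$;

ii) for every $\omega$ there is $j\in\{1,2\}$ with $S_j(a_i)\sqsubseteq G(\omega,a_i)$ for all $i$.

Both conditions are r.e., the second by compactness. Clearly i) implies membership.

Suppose that i) fails. Then $\mathit{Res}^n(g(a_i))\sqsubseteq N_2(a_i)$ for all $n$. As $N_2(a_i)$ is finite, each $G(\omega,a_i)$ is below one of its elements. It is also above an element of $N_1(a_i)$. Inspection of the table shows that it therefore belongs to $N_2(a_i)$.

Now use the monotonicity of $G(\omega,\cdot)$. If its value at $a_0$ is $1$, then it is $13$ at $a_1$, hence $13$ at $a_3$, and hence $1$ at $a_2$. If its value at $a_0$ is $2$, then it is $2$ at $a_1$, $124$ at $a_3$, and $24$ or $12$ at $a_2$. So on the four arguments every oracle gives $S_1$, $S_2$ or $S_3$.

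The map $S_1$ occurs because $1$ is below a result at $a_0$. The map $S_2$ occurs because $24$ is below a result at $a_2$. The result sets at the four arguments are thus those of $N_2$ if $S_3$ occurs, and those of $N_1$ otherwise. So the program is in $\Pi$ iff $S_3$ does not occur. Since $S_3$ is above neither $S_1$ nor $S_2$, this is equivalent to ii). ∎

The semidecision procedure evaluates $g$ at different arguments with the same choices, which a module cannot do. In this example the result sets determine how the choices are correlated, so the procedure is nevertheless extensional.

## 7 Final Discussion and Future Work

Within *CRWLF*, the problem of choosing a primitive for declarative encapsulation of expressions has a definite answer. Failure defines every declarative operator, and every non-monotonic declarative operator defines failure. Theorem 4 shows that, for data with lazy pairs, no further primitive could provide a declarative search tree from which the results can be recovered.

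The relation to earlier work is as follows.

- The argument of Lemma 3 descends from Rice (1956) and Myhill and Shepherdson (1955). The preorder on sets comes from Plotkin (1976), and the use of parallel operations to define all computable elements comes from Plotkin (1977). Definability by modules is in the spirit of the macro-expressibility of Felleisen (1991).
- Sieber (1993) adds an operator that tests all paths of a computation to a call-by-value language, in order to repair full abstraction for the convex powerdomain at ground type. In Lemma 4, *fails* plays a similar role. Theorem 2 is a definability result, for lazy data and for operators that may read the source.
- Oracles are a standard way to describe non-determinism. Russell (1990) showed that dataflow networks describable by oracles form a proper subclass of the Egli–Milner monotone ones. Theorem 5 exploits a related gap between the order on oracle descriptions and the order on result sets. Its example was suggested by the possibilistic non-locality argument of Hardy (1993). Longley (2002) studies effective extensional operations that are non-monotonic for a different reason, namely sequentiality.
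- Antoy et al. (2018) and Hanus et al. (2026) give practical implementations based on transformed programs. They also cover operators that reveal the order or multiplicity of results, which are not declarative in our sense. The semantics of Christiansen et al. (2013) distinguishes failures arising inside and outside an encapsulation. *CRWLF* does not, and we make no claim about operators that rely on this distinction.

Our theorems concern expressiveness, not efficiency. The module of Theorem 2 enumerates finite observations and needs parallel disjunction, so a depth-first implementation of *fails* will not in general execute it completely. Theorem 3 uses the fact that in *CRWLF* one successful alternative proves a condition even when others diverge.

Several questions remain open. One is which declarative operators can be reduced to failure with polynomial overhead. Another is how to treat operators with non-deterministic answers, and whether some natural primitive completes the language for the operators of Section 6.2. A third is the extension to extra variables, where the compactness used throughout this paper is no longer available in the same form.
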